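# The Critical Loop Gain of Data-Driven Decentralized Control on Long Rings, and What Shared Data Add

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how strong unknown Lipschitz interconnections may be if controllers that keep their own data are to stabilize them. We consider noise-free rings of discrete-time minimum-phase linear subsystems with isotropic $n$-dimensional links, in which control and interconnection have the same relative degree. The control laws are arbitrary deterministic functions of local data and of the data of $m\ge1$ chosen subsystems. For fixed $n$ and $m$, as the total delay $N$ of the ring grows, the critical loop gain is asymptotic to $(N/(m\theta_n))^{m/n}$, wherever those subsystems are placed. Here $\theta_n$ is the least density of a covering of $\mathbb R^n$ by unit balls whose centers are connected by steps of length at most one. Fully decentralized control has the same asymptotic threshold as $m=1$. For scalar links, the threshold is thus asymptotic to $N/2$ without communication and to $N^2/16$ when two subsystems share data, whereas the existing semi-definite design requires a loop gain below one.

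## 1. Introduction

Large-scale systems are often controlled by subsystems that know little about one another, which makes design from local data attractive. Building on De Persis and Tesi (2020), Liao et al. (2024) obtain decentralized gains from a semi-definite program in the local state, input and interconnection data. In Zaker et al. (2026), local data-driven certificates are composed for infinite networks. Both designs rest on small-gain arguments.

Liao et al. (2024) assume that the interconnections are Lipschitz, but their proof uses only the resulting sector bound. The Lipschitz property says more: every recorded sample constrains the interconnection near that sample. This suggests a question. *If each subsystem keeps extending its data matrices, and may use them in any way, how much stronger can the interconnections be? How much more is gained if a few subsystems share their data?*

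The closest earlier work concerns the capability of feedback. In Xie and Guo (2000), the critical Lipschitz constant of the scalar system $y(k+1)=f(y(k))+u(k)$ is shown to be $3/2+\sqrt2$. Zhang and Guo (2002) give an impossibility bound for higher-order systems, and Liu (2026) characterizes the first-order vector threshold through a game. In Li and Shi (2017), scalar nodes have one common unknown function, and constants below $3/2+\sqrt2$ per link are handled on a directed cycle by nodes that exchange information. We borrow two ideas from Xie and Guo: nearest-neighbor prediction with a switched target, and the construction of a bad function along the trajectory. Our setting differs in that each link has its own function, and the receiving subsystem sees its values but not its arguments.

In this paper, we answer both questions for a class of long rings, including the leading constant. The main step is to show that the $N$ signals traveling around the ring form a budget. Each can make essentially one useful measurement, because an adversary can keep it unpredictable afterwards. The best use of this budget is a problem in discrete geometry. Section 2 gives preliminaries, Section 3 the main results, Section 4 a spring-mass application, and Section 5 conclusions.

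*Notation:* $\|\cdot\|$ is the Euclidean norm and $B(a,R)$ is a closed ball. A set is *$s$-connected* if any two of its points are joined by a finite chain in the set with steps of length at most $s$. A set lies *within $s$* of another if each of its points does.

## 2. Preliminaries

### 2.1 System Description

Consider $M\ge2$ subsystems, indexed modulo $M$:
$$
x_i(k+1)=A_ix_i(k)+B_iu_i(k)+G_i\phi_i(k),\qquad \phi_i(k)=g_i(z_{i-1}(k)),\qquad z_i=W_ix_i, \tag{1}
$$
where $u_i,\phi_i,z_i\in\mathbb R^n$.

**Assumption 1.** The unknown maps $g_i$ are 1-Lipschitz and $g_i(0)=0$. Such maps are called *admissible*.

This is the interconnection assumption of Liao et al. (2024), specialized to a ring.

**Assumption 2.** For each $i$ there are an integer $r_i\ge1$ and a number $c_i>0$ such that:

1. $W_iA_i^l[B_i\ \ G_i]=0$ for $0\le l<r_i-1$, and $W_iA_i^{r_i-1}G_i=c_iI$.
2. $E_i=W_iA_i^{r_i-1}B_i$ is invertible, and $A_i+B_iK_i$ is Schur for $K_i=-E_i^{-1}W_iA_i^{r_i}$.

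It follows that
$$
z_i(k+r_i)=W_iA_i^{r_i-1}x_i(k+1)=W_iA_i^{r_i}x_i(k)+E_iu_i(k)+c_i\phi_i(k). \tag{2}
$$
The *total delay* and the *loop gain* are
$$
N=\sum_i r_i,\qquad \Lambda=\prod_i c_i .
$$

**Remark 1.** The semi-definite program of Liao et al. (2024) is the strict bounded real inequality for the local loop from $\phi_i$ to $z_i$. By (2), this loop always has the Markov parameter $c_iI$, and under $K_i$ it has no other. The program is therefore feasible exactly when every $c_i<1$, which requires $\Lambda<1$.

### 2.2 Data Matrices and Control Laws

Under the rank condition of Liao et al. (2024), offline data determine $A_i,B_i,G_i$ exactly. We therefore treat all matrices as known at design time. At time $k$, subsystem $i$ holds
$$
\mathcal D_i(k)=\big(U_{i,[0,k-1]},\ \Phi_{i,[0,k-1]},\ X_{i,[0,k]}\big),
$$
whose columns are its inputs, interconnection inputs and states. As in that paper, the state record is one step ahead of the other two. In particular, $\phi_i(k)$ is not available for direct cancellation.

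**Definition 1.** Given $m$ *sharing subsystems* $i_1<\dots<i_m$, an *$m$-shared law* is a family of arbitrary deterministic maps
$$
u_i(k)=\mu_{i,k}\big(\mathcal D_i(k),\mathcal D_{i_1}(k),\dots,\mathcal D_{i_m}(k)\big).
$$
The law is *decentralized* if $m=0$. It is *stabilizing* if there are $C>0$ and $\gamma<1$ such that $\|x(k)\|\le C\gamma^k\|x(0)\|$ for all initial states and all admissible interconnections.

### 2.3 Connected Coverings

**Definition 2.** For a bounded set $E\subset\mathbb R^n$, let $\mathcal N(E)$ be the least size of a 1-connected set $P$ such that $E$ lies within 1 of $P$. Write $\mathcal N(R)=\mathcal N(B(0,R))$.

**Lemma 1.** *The limit $\theta_n=\lim_{R\to\infty}\mathcal N(R)/R^n$ exists and lies in $[1,\infty)$. Moreover, $\theta_1=2$.*

The proof is in Appendix A. For $n=2$, this is the problem of simultaneous coverage and connectivity in sensor networks with equal sensing and communication radii (Bai et al., 2006).

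## 3. Main Results

We first reduce the ring to the outputs of the sharing subsystems. Let $m\ge1$, take $j$ modulo $m$, and set, going around the ring,
$$
N_j=r_{i_j}+\dots+r_{i_{j+1}-1},\qquad \Lambda_j=c_{i_j+1}\cdots c_{i_{j+1}},\qquad \lambda=\Lambda^{1/m}.
$$
Choose $\beta_j>0$ with $\beta_{j+1}\Lambda_j=\lambda\beta_j$. The *samples of channel $j$* are $y^j_t=\beta_jz_{i_j}(t+r_{i_j})$, with $y^j_t=0$ for $t<-r_{i_j}$. The reduced system is
$$
y^{j+1}_t=f_j\big(y^j_{t-N_j}\big)+v^{j+1}_t,\qquad f_j\ \text{is $\lambda$-Lipschitz},\quad f_j(0)=0. \tag{3}
$$
We call $y^{j+1}_{t+N_j}$ the *successor* of $y^j_t$. A *thread* is a maximal chain of successors. There are exactly $N$ threads, and each visits every channel once in $N$ steps.

**Lemma 2.** *Let Assumptions 1 and 2 hold.*

*(a) Let $u_{i_j}(t)=K_{i_j}x_{i_j}(t)+\beta_j^{-1}E_{i_j}^{-1}v^j_t$, and let $u_i=K_ix_i$ for all other $i$. Then (3) holds for $t\ge N$. The samples with times in $[0,t)$ are functions of the shared data at time $t$.*

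*(b) Fix any $m$-shared law and any initial state. For any $f_1,\dots,f_m$ as in (3), there are admissible interconnections under which (3) holds for all integers $t$. Each $v^{j+1}_t$ is a function of the values $w^l_s=f_l(y^l_{s-N_l})$ with $s<t$, and this function does not depend on $f_1,\dots,f_m$.*

*Proof.* For (a), apply (2) along each segment of the ring. Up to the scalings, $f_j$ is the composition of the maps $c_ig_i$ on that segment. The last assertion is the first equality in (2).

For (b), take $g_{i_j+1}(z)=f_j(\beta_jz)/(\lambda\beta_j)$, and let every other $g_i$ be the identity. For $i$ in the segment $i_j+1,\dots,i_{j+1}$, put $a_i=r_i+\dots+r_{i_{j+1}-1}$. Thus $a_i=0$ for sharing subsystems. We claim that $x_i(k)$, $u_i(k)$ and
$$
\phi_i(k)-\frac{c_{i_j+1}\cdots c_{i-1}}{\lambda\beta_j}\,w^j_{k+a_i}
$$
are functions of the values $w^l_s$ with $s<k+a_i$.

Use induction on $k$. For $x_i(k)$, the claim follows from (1). It follows for $u_i(k)$ because the shared data at time $k$ involve only $s<k$. The displayed difference is zero for $i=i_j+1$. For later $i$ in the segment, $\phi_i(k)=z_{i-1}(k)$. If $k\ge r_{i-1}$, apply (2) and $a_{i-1}-r_{i-1}=a_i$. Otherwise $z_{i-1}(k)$ depends only on the initial state, and $w^j_{k+a_i}=0$.

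Applying (2) at $i_{j+1}$ gives (3) for $t\ge0$. For $t<0$, we have $w^j_t=0$ and $y^{j+1}_t$ depends only on the initial state. ∎

The first theorem holds for every $N$ and every $1\le m\le M$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $\kappa=\lfloor N/m\rfloor$. If $\mathcal N(R)\le\kappa+1$ for some $R>\Lambda^{1/m}$, then a stabilizing $m$-shared law exists. For $m=1$, it is decentralized. In particular, for $n=1$ it suffices that*
$$
\Lambda<(1+\kappa/2)^m .
$$

*Proof.* After a translation, there are points $p_0=0,p_1,\dots,p_\kappa$, each within 1 of an earlier one, whose unit balls cover a ball $B(a,R)$. Choose $\epsilon\in(0,1]$ with $\lambda(1+2\epsilon)\le R$, and put $\bar\lambda=\max\{1,\lambda\}$.

Use Lemma 2(a), with $v=0$ before time $N$. From then on, the controller works in phases. Suppose a phase starts at time $T$, and let
$$
Y=Y_T:=\max\{\|y^j_t\|:\ T-N_j\le t<T,\ 1\le j\le m\}.
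$$
This maximum involves the latest sample of each thread. If $Y=0$, use $v=0$ forever. Otherwise put $h=\bar\lambda^{3m}Y/\epsilon$.

*Probing.* Label each thread by the time $k\in[T,T+N)$ at which it visits channel 1. Split the labels into consecutive groups $\mathcal K_m<\dots<\mathcal K_1$, each of size at least $\kappa$. Thread $k\in\mathcal K_j$ makes one *probe*, in channel $j$ at time $k+N_1+\dots+N_{j-1}$. Until then it receives $v=0$. The probes in channel $j$ use $v=hp_1,\dots,hp_\kappa$ in order, and any further probes use $v=0$.

A thread takes at most $3m$ steps to reach its probe, so each probe lands within $\epsilon h$ of its target. Hence:

- Each probe is within $(1+2\epsilon)h$ of the origin or of an earlier probe in its channel.
- The ball $B(ha,Rh)$ lies within $(1+\epsilon)h$ of the origin together with the probes of any one channel.

By the order of the groups, all probes in a channel precede every visit to that channel by a thread that has already probed.

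*Prediction.* Let $y=y^j_t$ be a probe or a later sample on its thread. Let $\hat y$ be a nearest point among the origin and the earlier samples of channel $j$ in this phase, and put $d=\|y-\hat y\|$. By (3), $f_j(\hat y)$ is known at time $t+N_j$. Apply
$$
v^{j+1}_{t+N_j}=
\begin{cases}
-f_j(\hat y), & d\le Y/(2\bar\lambda),\\
-f_j(\hat y)+ha, & \text{otherwise.}
\end{cases}
$$
In the first case, the successor has norm at most $Y/2\le h$. In the second, it lies in $B(ha,Rh)$, provided $d\le(1+2\epsilon)h$. In both cases the successor again has $d\le(1+2\epsilon)h$. By induction, all samples and controls of the phase are bounded by $C_1Y$, with $C_1$ independent of $Y$ and of the $f_j$.

*Termination.* Within a channel, the samples with $d>Y/(2\bar\lambda)$ are pairwise more than $Y/(2\bar\lambda)$ apart. Their total number is therefore at most a constant $C_2$. Among the first $C_2+1$ consecutive windows of length $2N$ after time $T+2N$, one contains no such sample. At its end $T'$, we have $Y_{T'}\le Y/2$. The next phase starts at the first $T'\ge T+2N$ with this property.

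Phases thus have bounded length and halve $Y$, and $Y_N$ is at most a constant times $\|x(0)\|$. So $y$ and $v$ decay exponentially. Going along each segment, every subsystem is a Schur system with exponentially decaying inputs, which proves stability.

For $n=1$, take $\kappa+1$ points with unit spacing. They cover a ball of radius $1+\kappa/2$. ∎

The next theorem shows that, asymptotically, no law does better.

**Theorem 2.** *Fix $n,m\ge1$ and $\eta>0$. There is $N_0=N_0(n,m,\eta)$ with the following property. Suppose Assumption 2 holds, $N\ge N_0$, and*
$$
\Lambda^{1/m}\ge(1+\eta)\Big(\frac{N}{m\theta_n}\Big)^{1/n}.
$$
*Then, for every choice of $m$ sharing subsystems and every $m$-shared law, some admissible interconnections and initial state give an unbounded trajectory.*

*Proof.* We use Lemma 2(b). Smaller Lipschitz constants are admissible, so we may take $\lambda=(1+\eta)(N/(m\theta_n))^{1/n}$. Fix $\epsilon\in(0,1)$ with $(1+\epsilon)(1+7\epsilon)<1+\eta$, and put
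$$
q=1+\epsilon,\quad \ell=\ln N,\quad L=\lambda/q,\quad \alpha=\lambda/\ell^2,\quad \tau=\ell^{-m-3},\quad J=\lceil(\ln\ell)^2\rceil .
$$
Throughout, $N$ is large. Constants $C$ and asymptotic notation depend only on $n,m,\eta,\epsilon$.

Fix any $\rho>0$. Start all subsystems except $i_1$ at zero. After shifting time and choosing $x_{i_1}(0)$, all samples at negative times vanish and $\|y^1_0\|>(\ell^m+1)\rho$.

**Step 1: the functions.** For each channel, we maintain a set $S^j_t$ and a *level* $\delta^j_t$. For $t<0$, they are $B(0,\rho)$ and $\rho$. The *gap* of a sample is
$$
d^j_t=\operatorname{dist}(y^j_t,S^j_{t-1}).
$$
The sample is a *leader* if $d^j_t\ge q\delta^j_{t-1}$. In that case we set $\delta^j_t=d^j_t$ and add the ball $B(y^j_t,d^j_t)$ to the set. Otherwise we keep the level and add only the point $y^j_t$. Thus $d^j_t\le q\delta^j_t$, and $S^j_t$ is $q\delta^j_t$-connected.

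To a sample $y$ with gap $d>0$, attach a cone $z\mapsto\xi\max\{0,1-\|z-y\|/b\}$ as follows:

- For a leader, $b=d$ and $\|\xi\|\le Lb$.
- For a non-leader with $d\ge N^{-2}\|y\|$, $b=d/4$ and $\|\xi\|\le\alpha b$.

Other samples get no cone. Let $f_j$ be the sum of the cones of channel $j$. Each cone vanishes on $B(0,\rho)$ and at all earlier samples of its channel.

The open supports of the leader cones are disjoint. So are those of non-leader cones whose gaps lie in the same dyadic interval. If $z$ lies in the support of a non-leader cone, then $3d/4\le\|z\|\le(N^2+1)d$. Hence $z$ lies in at most $C\ell$ of these open supports. Integrating along line segments shows that $f_j$ is Lipschitz with constant $L+C\ell\alpha\le\lambda$, whatever the vectors $\xi$ are.

**Step 2: the choice of the cones.** The vector $\xi$ of $y^j_t$ is chosen at step $t'=t+N_j$, when $v^{j+1}_{t'}$ and all earlier cones of channel $j$ are already determined. The successor can then be placed anywhere in a closed *landing ball* $\Omega$, whose radius is the bound on $\|\xi\|$, or zero if there is no cone. Write $S=S^{j+1}_{t'-1}$ and use the following rules.

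- **(R1)** If some point of $\Omega$ would be a leader, choose a point of $\Omega$ farthest from $S$.
- **(R2)** Otherwise, choose a point of $\Omega$ whose distance from $S$ is closest to $\tau d^j_t$.

In both cases, $\Omega$ lies within $q\delta^{j+1}_{t'}$ of $S$. Every level above $\rho$ is the gap of a leader. Since sets and levels only increase,
$$
\delta^j_t>\rho,\ \ t'\ge t+N_j\quad\Longrightarrow\quad\text{a ball of radius }L\delta^j_t\text{ lies within }q\delta^{j+1}_{t'}\text{ of }S^{j+1}_{t'}. \tag{4}
$$

Let $\Delta_t=\max_j\delta^j_t$. We prove that $\Delta_{k+JN}\ge2\Delta_k$ for all $k\ge0$. This gives the theorem, because a sample's norm is at least its gap.

Suppose the inequality first fails at $k$. Put $T=k+JN$ and $\Delta=\Delta_T$. Then $\Delta_k>\Delta/2$ and $\Delta/\ell^m>\rho$. By minimality of $k$,
$$
\Delta_t\le 2^{\,1-(T-t)/(JN)}\Delta\qquad(0\le t\le T). \tag{5}
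$$
Each sample at time $t$ is within $3\Delta_t$ of the origin or of an earlier sample in its channel. So all samples up to time $T$ have norm at most $CJN\Delta$.

**Step 3: a counting estimate.** For $0<\sigma\le\Delta$, put $H(\sigma)=JN\log_2(8\Delta/\sigma)$. Let $\nu_j(\sigma)$ count the samples of channel $j$, up to time $T$, with gap above $\sigma$. By (5), these occur in the last $H(\sigma)$ steps, so $\nu_j(\sigma)\le H(\sigma)$.

We claim that, for $t\le T$ and $s\ge\sigma$, the set $S^j_t$ lies within $3s$ of a set of at most
$$
1+\nu_j(\sigma)+C\frac{\sigma}{s}H(\sigma)+C\Big(\frac{\delta^j_t}{\sigma}\Big)^n \tag{6}
$$
points.

Call a ball of $S^j_t$ *large* if its radius exceeds $\sigma$, and *small* otherwise. Let $F$ consist of the origin, the large balls, and the samples with gap above $\sigma$. Successive radii grow by a factor of at least $q$, so the large balls lie within $\sigma$ of $C(\delta^j_t/\sigma)^n$ points.

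Join each remaining sample, at time $t'$ say, to a nearest point of $S^j_{t'-1}$. If that point belongs to a small ball of $S^j_{t'-1}$, join it to the center instead. This segment has length at most $\min\{2\sigma,3\Delta_{t'}\}$. By (5), the total length is at most $C\sigma H(\sigma)$, and the segments connect every sample to $F$.

Let $Z$ be a maximal $s$-separated set among the samples farther than $s$ from $F$. The open balls of radius $s/2$ around $Z$ are disjoint, and each contains segments of total length at least $s/2$. Hence $|Z|\le C\sigma H(\sigma)/s$. Every sample is within $s$ of $F\cup Z$, and every small ball is within $\sigma$ of a sample or the origin. This proves (6).

**Step 4: the levels are comparable and eventually pause.** Suppose $\delta^j_t\ge\Delta/\ell^a$, where $1\le a<m$ and $t+N_j\le T$. Put $s=\Delta/\ell^{a+1}$.

If $\delta^{j+1}_{t+N_j}<s$, then (4) and (6), with $\sigma=s$, cover a ball of radius $L\ell s$ by $O(NJ\ln\ell)$ balls of radius $5s$. Comparing volumes gives $(L\ell/5)^n=O(NJ\ln\ell)$. This is false, because $L^n\ge N/C$. So $\delta^{j+1}_{t+N_j}\ge\Delta/\ell^{a+1}$.

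Starting from a channel that attains $\Delta_k$, we conclude that all levels lie in $[\Delta/\ell^m,\Delta]$ from time $k+N$ to time $T$. During this period they change at most $m^2\log_q\ell<J-1$ times in total. Hence, for some $t_1\in[k+2N,T]$, all levels are constant on $[t_1-N,t_1]$. Denote these values by $\delta^j$.

**Step 5: each thread explores only once.** Put $\sigma=\Delta/\ell^{m+1}$. Call a sample up to time $T$ *significant* if its gap exceeds $\sigma$. We show that
$$
\sum_j\nu_j(\sigma)\le N+o(N). \tag{7}
$$

Significant samples occur in the last $H(\sigma)$ steps. Each is therefore followed on its thread by at most $I=O((\ln\ell)^3)$ samples up to time $T$. Put $\sigma_*=\tau^{I+1}\sigma$. Then $\ln(\Delta/\sigma_*)=O((\ln\ell)^4)$, so $\Delta/\sigma_*=N^{o(1)}$ and $H(\sigma_*)=o(N\ell)$.

Consider a sample with gap $d\ge\sigma_*/\tau$ whose successor occurs by time $T$. Its norm is at most $CJN\Delta\le N^2d$, so it has a cone. Its landing ball $\Omega$ has radius at least $\alpha d/4$.

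Apply (6) with both scales equal to $\tau d$. The set $S$ of Step 2 lies within $3\tau d$ of at most $N\ell$ points. If $\Omega$ lay within $\tau d$ of $S$, volume comparison would give
$$
\big(\lambda\ell^{m+1}/16\big)^n=\big(\alpha/(16\tau)\big)^n\le N\ell,
$$
which is false. So $\Omega$ contains a point farther than $\tau d$ from $S$.

Under (R1), the successor is therefore a leader with gap above $\tau d$. Under (R2), the center of $\Omega$ is within $q\Delta$ of $S$, while its radius is at least $N^{1/n-o(1)}\Delta$. Thus $\Omega$ meets $S$. By continuity, the successor has gap exactly $\tau d$, and $\tau d<\sigma$.

Now follow a thread from its first significant sample. The gaps shrink by at most the factor $\tau$ at each step, so the preceding argument applies up to time $T$. Every later significant sample on the thread is thus a leader. There are $N$ threads and only $O(\ln\ell)$ significant leaders, which proves (7).

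**Step 6: contradiction.** Apply (6) at time $t_1$, with $\sigma$ from Step 5 and $s=\epsilon\delta^j$. Since $\sigma/s\le1/(\epsilon\ell)$, the set $S^j_{t_1}$ lies within $3\epsilon\delta^j$ of a set $P_j$ with
$$
|P_j|\le\nu_j(\sigma)+o(N).
$$
Discard the points of $P_j$ farther than $3\epsilon\delta^j$ from $S^j_{t_1}$. Then $P_j$ is $(1+7\epsilon)\delta^j$-connected. By (4) and Step 4, a ball of radius $L\delta^{j-1}$ lies within $(1+7\epsilon)\delta^j$ of $P_j$. Therefore
$$
|P_j|\ge\mathcal N(R_j),\qquad R_j=\frac{L}{1+7\epsilon}\,\frac{\delta^{j-1}}{\delta^j}.
$$
By Step 4, each $R_j$ tends to infinity with $N$. The ratios $\delta^{j-1}/\delta^j$ have product one. Thus (7), Lemma 1 and the arithmetic-geometric mean inequality give
$$
N+o(N)\ \ge\ (1-o(1))\,m\theta_n\Big(\frac{L}{1+7\epsilon}\Big)^n
=(1-o(1))\,N\Big(\frac{1+\eta}{(1+\epsilon)(1+7\epsilon)}\Big)^n .
$$
This contradicts the choice of $\epsilon$. ∎

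**Corollary 1.** *Fix $n,m\ge1$. Under Assumptions 1 and 2, the critical loop gain for $m$-shared laws is*
$$
(1+o(1))\Big(\frac{N}{m\theta_n}\Big)^{m/n}\qquad(N\to\infty),
$$
*uniformly over the subsystems and the placement of those that share. For decentralized laws, it is $(1+o(1))(N/\theta_n)^{1/n}$.*

*Proof.* Combine Lemma 1 with Theorems 1 and 2. A decentralized law is also 1-shared, and the law of Theorem 1 is decentralized when $m=1$. ∎

Thus one broadcasting subsystem adds nothing to leading order, while each further one multiplies the threshold by a factor of order $N^{1/n}$. Even two adjacent subsystems obtain the full benefit.

For short rings with scalar links, the interval argument of Xie and Guo (2000) gives an explicit bound within a factor $e$ of Theorem 1.

**Proposition 1.** *Let Assumption 2 hold with $n=1$. If $\Lambda\ge e(1+N/2)$, then every decentralized or 1-shared law has an unbounded trajectory for some admissible interconnections.*

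*Proof.* Use Lemma 2(b) with $m=1$, $y_0\ne0$, and $y_t=0$ for $t<0$. Let $D_t$ be the length of the convex hull of the samples up to time $t$.

Whenever $y_{t-N}$ enlarges the hull, extend $f_1$ over the new piece with slope $\pm\Lambda$. Choose the sign that puts $y_t$ farther from the midpoint of the hull at time $t-1$. Then
$$
D_t-\tfrac12D_{t-1}\ge\Lambda(D_{t-N}-D_{t-N-1}).
$$
Suppose $D_t$ is bounded. Multiply by $s^{-t}$, where $s>1$, and sum over $t\ge N$. Enlarging the left sum to $t\ge0$ gives
$$
1-\frac1{2s}>\Lambda s^{-N}\Big(1-\frac1s\Big).
$$
Taking $s=1+1/N$ yields $\Lambda<e(1+N/2)$. ∎

**Remark 2.** Theorem 2 and Proposition 1 use only item 1 of Assumption 2. They therefore apply to every directed cycle satisfying that item in a network of arbitrary topology, since all other interconnections may be set to zero. Also, the functions in Theorem 2 vanish on an arbitrarily large ball $B(0,\rho)$. Hence a finite offline experiment does not improve the worst case.

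**Remark 3.** The improvement over $\Lambda<1$ comes entirely from the Lipschitz property. Suppose only $\|g_i(z)\|\le\|z\|$ is known, with no continuity, and $\Lambda>1$. The construction in Lemma 2(b) still applies. Follow the thread of a nonzero $y^1_0$. If its sample $y$ is new in its channel, then $f_j(y)$ may be any vector of norm at most $\lambda\|y\|$. The successor can thus be made new, with norm at least $\sqrt\lambda\,\|y\|$. Setting $f_j=0$ elsewhere defeats every law, for every $m$.

## 4. Application to a Spring-Mass Ring

Consider $M$ equal masses $m_0$ on a ring, each driven by its predecessor through an uncertain elastic coupling with Lipschitz constant $k_s$. With positions $s_i$, velocities $\omega_i$, drag $b$ and Euler step $T_s$, the model is
$$
\begin{aligned}
s_i(k+1)&=s_i(k)+T_s\omega_i(k),\\
\omega_i(k+1)&=(1-T_sb)\,\omega_i(k)+\frac{T_s}{m_0}\big(u_i(k)-k_ss_i(k)+k_sg_i(s_{i-1}(k))\big).
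\end{aligned}
$$
Assumption 2 holds with $z_i=s_i$, $r_i=2$ and $c_i=c=T_s^2k_s/m_0$, and $A_i+B_iK_i$ is nilpotent. Hence $N=2M$ and $\Lambda=c^M$. Table 1 follows from Remark 1, Theorem 1 and Proposition 1.

**Table 1. Bounds on the loop gain**

| Statement | $M=5$ | $M=50$ |
|---|---|---|
| The semi-definite design is feasible exactly below | $1$ | $1$ |
| A decentralized law exists below | $6$ | $51$ |
| No decentralized law exists above | $16.4$ | $139$ |
| A 2-shared law exists below | $12.25$ | $676$ |
| An $M$-shared law exists below | $32$ | $2^{50}$ |

As $M\to\infty$, the decentralized threshold for $c^M$ is asymptotic to $M$, and the 2-shared threshold is asymptotic to $M^2/4$. For any fixed $m$, the threshold for the link gain $c$ itself tends to one. So the condition $c<1$ of the semi-definite design is asymptotically optimal among all laws with a bounded number of sharing subsystems. When all subsystems share, every $c<2$ can be handled.

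## 5. Conclusions

This work determined the asymptotic limit of data-driven stabilization on noise-free rings satisfying Assumption 2, both without communication and with a fixed number of sharing subsystems. The limit is attained by spending the $N$ threads on one connected covering for each sharing subsystem.

The stabilizing law has large transients and is meant to establish the threshold. The converse is asymptotic, and $\theta_n$ is not evaluated here for $n\ge2$. For general topologies, we obtained only necessary conditions. Measurement noise and networks with overlapping cycles remain open.

## Appendix A. Proof of Lemma 1

If $E$ and $F$ intersect, adding a common point joins their coverings. Hence
$$
\mathcal N(E\cup F)\le\mathcal N(E)+\mathcal N(F)+1 .
$$
Let $Q_a$ be a closed cube of side $a$, and let $V$ be the volume of the unit ball. Put $\gamma_a=(\mathcal N(Q_a)+1)/a^n$ and $\gamma=\inf_a\gamma_a$.

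Covering $B(0,R)$ by grid cubes of side $a$, and then optimizing over $a$, gives $\limsup\mathcal N(R)/R^n\le V\gamma$.

Conversely, cover $Q_{2R}$ by its inscribed ball and the grid cubes that meet the remainder. This gives
$$
\gamma(2R)^n\le\mathcal N(R)+1+\big(2^n-V+o(1)\big)R^n\gamma_a .
$$
Letting $R\to\infty$ and then $\gamma_a\to\gamma$ yields $\liminf\mathcal N(R)/R^n\ge V\gamma$. So the limit exists, and volume comparison gives $\theta_n\ge1$.

On the line, $\kappa$ points forming a 1-connected set cover an interval of length at most $\kappa+1$, with equality for unit spacing. Hence $\theta_1=2$. ∎
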